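# Multiobjective linear programs as average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient points of a finite multiobjective Markov decision process with average reward criterion are those of an associated multiobjective linear program. We study the converse. Given a rational linear program of encoding length $L$, with at most three objectives and a nonempty bounded set of objective values, we construct a process with exactly the same efficient set in the objective space. The process is multichain, starts from a fixed state, and has $L^{O(\log L/\log\log L)}$ state-action pairs, although the efficient set may have exponentially many extreme points. The restriction to three objectives is necessary: with four, $2^{L^{\Omega(1)}}$ state-action pairs may be required.

## 1. Introduction

This paper asks which efficient sets can be produced by a small average reward Markov decision process (MDP).

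Building on Derman [5] and Hordijk and Kallenberg [11], Durinovic, Lee, Katehakis and Filar [6] showed that the efficient points of a multiobjective MDP are those of a multiobjective linear program of about the same size. Later work on computing these points includes [4] and [16]. Such results leave open whether the efficient sets of MDPs are simpler than those of general linear programs.

Any polyhedral efficient set can be produced with one action per extreme point (see Watanabe et al. [20]), but a linear program may have exponentially many efficient extreme points, even with two objectives [3]. Etessami et al. [7] gave particular two-objective MDPs with superpolynomially many. The P-completeness of MDPs [17] concerns a single decision question, not an entire efficient set. When the number of objectives grows, Hertrich and Stargalla [10] prove that acyclic recursions built from maxima, sums and positive multiples can be exponentially larger than linear programs. Kolman, Koreček and Tiwary [13] simulate general optimization algorithms by such recursions with subtraction added, an operation that an MDP does not have.

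We prove two results for rational programs of encoding length $L$ with a nonempty bounded set of objective values.

(i) With at most three objectives, the efficient set is exactly that of a multichain MDP of size $L^{O(\log L/\log\log L)}$ with a fixed initial state (Theorem 3.1).

(ii) With four objectives, every MDP with the same efficient set may need size $2^{L^{\Omega(1)}}$, whatever its chain structure and real data (Theorem A.1).

Thus, up to a quasi-polynomial change of size, the two models describe the same efficient sets precisely when there are at most three objectives.

In the process constructed for (i), a point of the efficient set is rounded at random through nested polyhedral cells. The state is too small to name the current cell, so the decision-maker reports each rounding, and the reports are checked. The checks use the sum-check method of Lund et al. [15], as developed by Fortnow and Lund [8] and Goldwasser, Kalai and Rothblum [9]. The idea of making correct reports optimal is that of rational proofs [2]. The main work is to find cells for which false reports cannot enlarge the efficient set at all. These cells are related in spirit to the Macbeath regions used in polytope approximation [1].

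## 2. Definitions and preliminaries

An MDP has finitely many states $i$ and actions $a$, transition probabilities $p(i'\mid i,a)$, rewards $r(i,a)\in\mathbb R^m$ and an initial distribution $\beta$. Its *size* is the number of state-action pairs. Policies may be randomized and history dependent. A *deterministic* policy is stationary and nonrandomized. As in [6], the payoff of a policy $\pi$ is

$$\phi(\beta,\pi)=\sum_i\beta_i\liminf_{T\to\infty}\frac1T\sum_{n=1}^T \mathbb E_{\pi,i}\,r(X_n,Y_n),$$

with the limit inferior taken coordinatewise. The *efficient set* consists of the payoffs that are maximal in the coordinatewise order. The payoffs of policies with convergent state-action frequencies form a convex set, and every payoff is at most one of them [6, Section 2].

A multiobjective linear program maximizes a linear map into $\mathbb R^m$ over a polyhedron. We always assume that its data are rational, with encoding length $L$, and that its image $Q\subset\mathbb R^m$ is nonempty and bounded. Its efficient set is the set of maximal points of $Q$.

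"Polynomial" means bounded by a fixed polynomial in $L$. Linear programs can be solved in polynomial time, and the rational of least denominator in an interval can be found in polynomial time [18]. Polynomial-time tests have Boolean circuits of polynomial size. We also need two known results.

**Theorem 2.1** ([5], [11]). *For scalar rewards, some deterministic policy is optimal from every state. The optimal payoff is the minimum of $\sum_i\beta_ig_i$ subject to*

$$g_i\ge\sum_{i'}p(i'\mid i,a)g_{i'},\qquad g_i+u_i\ge r(i,a)+\sum_{i'}p(i'\mid i,a)u_{i'}\qquad\text{for all }i,a. \tag{2.1}$$

**Lemma 2.2** (sum-check; cf. [8], [9], [15]). *Let $T$ be sufficiently large and $n\le T$. There is a set of* claims*, each true or false of each string in $\{0,1\}^n$. Every string has a true claim, and each claim is decided by a circuit of size $n(\log T)^{O(1)}$. For every circuit with $n$ inputs and at most $T$ gates there is an acyclic decision process of size $T^{O(\log T/\log\log T)}$, whose terminal states are the claims, such that for every string $w$:*

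*(i) if the circuit accepts $w$, some policy ends with certainty in a claim true of $w$;*

*(ii) if it rejects $w$, every policy ends in a claim true of $w$ with probability at most $1/T$.*

We need every message of the underlying protocol to be short enough to serve as an action, so a proof is included in Appendix B.

## 3. Main results

**Theorem 3.1.** *Consider a rational linear program of encoding length $L$ with at most three objectives and nonempty bounded image. There is an average reward MDP of size $L^{O(\log L/\log\log L)}$, with rational data and $\beta$ concentrated on one state, that has the same efficient set. Every policy reaches one of four absorbing states with probability one, and all other states have reward zero.*

We may assume there are three objectives, by adding constant ones and deleting them at the end. Write the objective vector as $f_0+S\,(t+x/4,\ t+y/4,\ t)$, with $f_0$ and $S>0$ chosen so that $Q\subset(0,1)^3$ in the coordinates $z=(x,y,t)$.

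Let $D$ be the set of points whose objective vector is at most that of some point of $Q$. It is given by inequalities $\lambda\ge0$, one for each facet, where

$$\lambda(z)=\alpha+\nu x+\mu y-t,\qquad |\nu|,|\mu|\le 1/4 .$$

We call $\lambda$ a *facet function* and $\mu$ its *slope*. By the convexity statement in Section 2, it suffices to construct an MDP whose payoffs lie in $D$ and include all vertices of $D$.

A *hierarchy* is a rooted tree of polynomial height $H$ whose nodes are named by strings of a fixed polynomial length. Names can be recognized in polynomial time, and the following can be computed in polynomial time from the name of a node $u$:

- its parent and children;
- a polytope $C_u$, its *cell*, which meets $D$ and lies in the parent's cell, the root's cell being $[0,1]^3$;
- a *colour* $\gamma(u)$, from a set of polynomial size, which determines its depth;
- a list $\mathcal L(u)$ of nodes, and a set of colours that $u$ *admits*;
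- at depth $H$, a *target* in $C_u\cap D$.

For a facet function $\lambda$, let $\operatorname{lo}(u)$ be its minimum on $C_u$, and let $\operatorname{osc}(u)$ be its maximum minus its minimum. Call $u$ *critical* if $\operatorname{lo}(u)<\operatorname{osc}(u)$. Put $M=5000H$. We require three properties.

**(H0)** Every vertex of $D$ is a target.

**(H1)** If $o$ is $u$ or an ancestor of $u$, then $o$ admits $\gamma(u)$, and no node of $\mathcal L(o)$ other than $u$ has colour $\gamma(u)$.

**(H2)** For each $\lambda$ there is a set $\mathcal E$ of polynomially many nodes such that, whenever $u$ is critical and not the root and $\operatorname{lo}(v)<M\operatorname{osc}(u)$:

(a) $v=u$ or $\gamma(v)\ne\gamma(u)$;

(b) $v\in\mathcal E$, or $u\in\mathcal L(v)$, or $v$ does not admit $\gamma(u)$.

**Lemma 3.2.** *If a hierarchy exists, then the conclusion of Theorem 3.1 holds.*

**Proof.** *Rounding.* Give each node $u$ a point $z(u,j)\in C_u$ for each of polynomially many *labels* $j$. Label $(i,b)$ denotes vertex $b$ of the cell of child $i$, and label $0$ denotes the target. Where this is meaningless, take a fixed point of $C_u\cap D$.

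For $u$ other than the root, write $z(u,j)$ as a convex combination of four vertices of $C_u$, repetitions allowed. Clear denominators and rescale, so that the weights are binary fractions in $[0,1)$ with a fixed polynomial number of digits, the largest being at least $1/2$.

We sample from these digits in the manner of [12]. A *signal* is either $0$, with weight $1/2$, or a pair $(l,k)$ with $l\le4$ and $k$ a digit position, with weight $2^{-k}$. Signals are drawn in proportion to their weights, so $0$ has probability above $1/9$. Signal $0$ selects the first vertex of largest weight and uses up the leading digit of that weight. Signal $(l,k)$ selects vertex $l$ if digit $k$ of its weight is an unused $1$.

The *move* of $(u,j)$ under a signal is the parent of $u$ together with the label of the selected vertex. If no vertex is selected, the move is $(u,j)$. The move $(u',j')$ satisfies

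$$z(u',j')\in C_u,\qquad \mathbb E\,z(u',j')=z(u,j). \tag{3.1}$$

Its *report* is $(\gamma(u'),j')$.

*The process.* A *main state* $\sigma$ consists of a colour $\gamma$, a label $j$, a claim and a possibly empty *record*. A node *fits* $\sigma$ if it has colour $\gamma$ and the claim is true of its name. Initially the decision-maker chooses any main state of depth $H$ with label $0$ and empty record. Put $\varepsilon=1/(100H)$. From a main state of depth $d\ge1$, one round is played.

1. A signal is drawn.
2. The decision-maker announces a pair $(\gamma',j')$ of depth $d-1$. If the signal is not $0$, she may instead announce $(\gamma',j')=(\gamma,j)$.
3. With probability $\varepsilon$, the record is overwritten by $\gamma$, $j$, the signal and the announcement.
4. The process of Lemma 2.2 is run for the test below. Its final claim, together with $\gamma'$, $j'$ and the record, is the next main state.

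A string *passes* the test if it names a node $v'$ with two properties.

- Some node $v$ fitting $\sigma$, called a *witness*, moves from $(v,j)$ to $(v',j')$ under the signal, and $\gamma(v')=\gamma'$.
- If the record is nonempty, then $v'$ admits the recorded colour. Moreover, every node of that colour in $\mathcal L(v')$ has the recorded announcement as its report, for the recorded label and signal.

A witness must be $v'$ or a child of $v'$. Hence the test has a circuit of size $L^{O(1)}(\log T)^{O(1)}$, and we may take $T$ to be a sufficiently large polynomial.

A main state of depth $0$ pays $z(\text{root},j)$ if the root fits it, and $(0,0,-3M)$ otherwise. To pay a point means to enter one of four absorbing states, whose rewards are the vertices of a fixed large tetrahedron, with the barycentric coordinates of the point as probabilities. The size is as required. Every policy is absorbed almost surely, so its payoff is the expected point paid.

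*Every vertex is attained.* Start with a node having that vertex as target and a claim true of its name. Follow its moves, report them correctly, and use Lemma 2.2(i). By (H1), the current node passes every test. By (3.1), the payoff is the vertex.

*Every payoff lies in $D$.* Fix $\lambda$. The root is critical, and so is every ancestor of a critical node. By (H2a), applied to the node of larger oscillation, each colour has at most one critical node. On a critical cell, $-\operatorname{osc}(u)\le\lambda\le2\operatorname{osc}(u)$. On any other cell, $0\le\operatorname{lo}(u)\le\lambda\le2\operatorname{lo}(u)$.

Let $\chi_d=(1+1/H)^{H-d}\in[1,3]$. For a main state $\sigma$ of depth $d$, define

$$\Phi(\sigma)=\begin{cases}\lambda(z(u,j))&\text{if a critical node }u\text{ fits }\sigma,\\ 2\chi_d\operatorname{osc}(u)&\text{if a critical node }u\text{ has colour }\gamma\text{ but does not fit},\\ 0&\text{if no critical node has colour }\gamma.\end{cases}$$

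Call a record *false* if its colour belongs to a critical node $u_0$ and its announcement is not the corresponding report of $u_0$. For such a record put $\Omega=M\operatorname{osc}(u_0)$. Let $\mathcal R$ consist of those members of $\mathcal E$, and children of members of $\mathcal E$, on whose whole cell $\lambda<\Omega$. We take $T\ge(|\mathcal R|+1)/\varepsilon$ for all such sets.

A state is *trapped* if its record is false and neither a critical node nor a node of $\mathcal R$ fits it. Put $\Psi=\max(\Phi,\chi_d\Omega/6)$ on trapped states and $\Psi=\Phi$ elsewhere. We show that $\Psi$ is a submartingale along the main states under every policy.

Consider the situation after step 3. Let $d'$ be the new depth, and let $\Phi',\Psi'$ be the next values. Let $o$ be the critical node of colour $\gamma'$; if there is none, read $\operatorname{osc}(o)$ as $0$. If $o$ exists, then always

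$$\Phi'\ge\lambda(z(o,j')). \tag{3.2}$$

If $o$ does not exist or does not pass, Lemma 2.2(ii) and $\Phi'\ge-\operatorname{osc}(o)$ give

$$\mathbb E\Phi'\ge(1-2\varepsilon)\,2\chi_{d'}\operatorname{osc}(o). \tag{3.3}$$

If in addition the record is false and no node of $\mathcal R$ passes, then the next state is trapped with probability at least $1-\varepsilon$. In that event $\Psi'\ge\max(\operatorname{osc}(o),\chi_{d'}\Omega/6)$, so

$$\mathbb E\Psi'\ge(1-2\varepsilon)\chi_{d'}\Omega/6. \tag{3.4}$$

Finally,

$$\mathbb E\Phi'\ge0\quad\text{unless the announcement is the report of a critical node fitting }\sigma. \tag{3.5}$$

Indeed, either (3.3) applies, or $o$ passes with a noncritical witness and we use (3.1) and (3.2).

We first prove $\mathbb E\Psi'\ge\Phi(\sigma)$. If no critical node has colour $\gamma$, this follows from (3.5). Otherwise let $u$ be that node.

Suppose the announcement is not the report of $u$. With probability $\varepsilon$ it is recorded, and the record is then false with $u_0=u$. Every witness $v$ differs from $u$, so $\operatorname{lo}(v)\ge\Omega$ by (H2a). Hence no node of $\mathcal R$ passes, and (3.2) or (3.4) gives a conditional expectation of at least $\Omega/7$. By (3.5), the announcement therefore yields at least

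$$\varepsilon\Omega/7\ge6\operatorname{osc}(u).$$

Suppose instead that the announcement is the report of $u$, with move $(u',j')$. Then $o=u'$. If $u$ fits, we have (3.2). If it does not fit, then $o$ has no witness, and we have (3.3) with $\operatorname{osc}(o)\ge\operatorname{osc}(u)$.

Thus every announcement yields at least $\lambda(z(u',j'))$ if $u$ fits, and at least $(1-2\varepsilon)2\chi_{d'}\operatorname{osc}(u)$ otherwise. Average over the signal, using (3.1) and

$$(1-3\varepsilon)\,\mathbb E\chi_{d'}\ge(1-3\varepsilon)\Big(1+\frac1{9H}\Big)\chi_d\ge\chi_d. \tag{3.6}$$

This proves $\mathbb E\Psi'\ge\Phi(\sigma)$.

Now let $\sigma$ be trapped, and suppose the record is kept. Let $v'$ pass with witness $v$. If $\lambda<\Omega$ on $C_v$, then (H2b) and the second part of the test force $v'\in\mathcal E$. This puts $v$ in $\mathcal R$, which is impossible because $v$ fits $\sigma$. So $\lambda$ reaches $\Omega$ on $C_v$. Hence $v'\notin\mathcal R$, and $\operatorname{lo}(v)\ge\Omega/2$ because $v$ is not critical.

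The bound (3.4) therefore holds whether or not $o$ passes. If the record is overwritten, (3.5) applies. By (3.6), $\mathbb E\Psi'\ge\chi_d\Omega/6$, and the submartingale property follows.

The function $\Psi$ is bounded and initially nonnegative. At depth $0$ it is at most the value of $\lambda$ at the point paid. Hence $\lambda$ is nonnegative at every payoff. □

We now construct a hierarchy. Put $K=1000$ and

$$P=D\cap\{|x|\le K+1,\ |y|\le1\}.$$

Let $N$ be a polynomial bound on the encoding lengths of the individual vertices and facets of $P$. For $z=(x,y,t)\in P$ define

$$\psi(x,\mu)=\max\{t'-\mu y':(x,y',t')\in P\},\qquad A_z(\mu)=\psi(x,\mu)-(t-\mu y).$$

The function $\psi$ is concave and $\frac14$-Lipschitz in $x$, and convex and $1$-Lipschitz in $\mu$. The function $A_z$ is convex and nonnegative, and $A_z(\mu)\le\lambda(z)$ for every facet function of slope $\mu$.

A *slab* of level $k$ is a dyadic interval $I\subset[0,1]$ of length $2^{-k}$. Write $x_I$ for its midpoint and $I^+$ for its dyadic parent, and put $X(I)=[x_I-K|I|,\,x_I+K|I|]$. Let $c_I(\cdot,\mu)$ be the affine function that agrees with $\psi(\cdot,\mu)$ at the ends of $X(I)$. For $I=[0,1]$ put $c_{I^+}=-10K$. Then $c_{I^+}\le c_I\le\psi$ on $X(I)$.

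The *stages* are the pairs $(k,i)$ with $0\le k\le k_0$ and $0\le i\le i_0$, in lexicographic order, and $H$ is their number. The integers $k_0$, $i_0$ and a further integer $h$ are sufficiently large constant multiples of $N$, chosen in this order. At stage $(k,i)$, for a slab $I$ of level $k$, put

$$c=(1-2^{-i})c_I+2^{-i}c_{I^+},\qquad e=\psi-c,\qquad q_z(\mu)=t-\mu y-c(x,\mu).$$

Thus $A_z+q_z=e(x,\cdot)$, and $q_z(\mu)$ is affine in $z$ and concave in $\mu$. For $z\in P$ with $x\in I$, the *zone* of $z$ is the interval

$$Z(z)=\{\mu\in[-1,1]:A_z(\mu)\le q_z(\mu)\}.$$

Along nested slabs, $e$ and the zones decrease from stage to stage. A nonnegative concave function on $X(I)$, such as $e(\cdot,\mu)$, varies on $I$ by a factor of at most $1.01$.

Let $J\subset[-1,1]$ be a dyadic interval with midpoint $\bar\mu$, and put $\rho=K|J|$. Call $J$ *regular* if $F(x_I)\le5e(x_I,\bar\mu)$, where

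$$F(x)=\psi(x,\bar\mu-\rho)+\psi(x,\bar\mu+\rho)-2c(x,\bar\mu).$$

The function $F$ is also nonnegative and concave on $X(I)$. At the first stage, $[-1,1]$ is regular. For each later stage and slab, define a partition of $[-1,1]$ from the preceding one by bisecting each interval until it is regular or has length $2^{-h}$. The interval containing a given point can be found in polynomial time.

**Lemma 3.3.** *Fix a stage, a slab $I$, a dyadic interval $J$ and a point $z\in P$ with $x\in I$.*

*(i) If $A_z\le q_z$ at both points $\bar\mu\pm\rho$, then $J$ is regular.*

*(ii) Let $J$ be regular and $\bar e=e(x,\bar\mu)$. Then $|e(x,\cdot)-\bar e|\le0.02\bar e$ on $J$. If $A_z(\mu^*)=0$ and $|\mu^*-\bar\mu|<\rho/2$, then $A_z(\mu)\le8\bar e|\mu-\mu^*|/\rho$ whenever $|\mu-\bar\mu|\le\rho/2$.*

*(iii) If $J$ is not regular, then $e(x,\cdot)\le2K|J|$ on $J$.*

*(iv) $Z(z)$ meets at most $h'=O(h)$ intervals of the partition.*

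**Proof.** (i) By concavity of $q_z$,

$$F(x)=A_z(\bar\mu-\rho)+A_z(\bar\mu+\rho)+2q_z(\bar\mu)\le4q_z(\bar\mu)\le4e(x,\bar\mu).$$

Now pass from $x$ to $x_I$.

(ii) We have $F(x)\le6\bar e$. So the second differences of $\psi(x,\cdot)$ and $c(x,\cdot)$ at $\bar\mu$, with step $\rho$, are at most $4\bar e$ and $6\bar e$. Within $\rho/2$ of $\bar\mu$, their slopes vary by at most $8\bar e/\rho$ and $12\bar e/\rho$. This gives the bound on $A_z$. Since $e\ge0$, it also bounds the absolute slope of $e(x,\cdot)$ there by $22\bar e/\rho$.

(iii) Use $F(x_I)-2e(x_I,\bar\mu)\le2\rho$ and the Lipschitz bounds.

(iv) Suppose $J\neq[-1,1]$ belongs to the partition and meets $Z(z)$. Its dyadic parent was irregular at this or an earlier stage. By (i), $J$ lies within $3K|J|$ of an end of $Z(z)$. There are $O(1)$ such intervals of each length. □

A *rectangle* consists of a stage, a slab $I$ and an interval $J$ of their partition. It has one predecessor at each earlier stage. Its *test slopes* are the endpoints of, and a rational of least denominator in, each interval of the partition within $h'$ places of $J$.

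Let $G\ge1$ be an absolute constant, fixed in Lemma 3.4, and put

$$\delta=1/(6\cdot10^6MG^2).$$

To each rectangle we attach the following planes:

- the sides of $I\times[0,1]^2$;
- the planes $q_z(\mu)=j\delta\, e(x_I,\mu)$, for test slopes $\mu$ and integers $|j|\le2/\delta$;
- for each pair of test slopes $\mu_0,\mu_1$, the planes $x=x'$, $x=x''$, $x=x'+(1+\delta)^{-j}$ and $x=x''-(1+\delta)^{-j}$, where $[x',x'']$ is the range of $x$ on the following set, if it is nonempty:

$$\{z\in P:\ x\in I,\ |q_z(\mu_l)|\le2e(x_I,\mu_l)\ \text{ for }l=0,1\}. \tag{3.7}$$

In the last item $j$ runs from $0$ to a polynomial bound. We choose it so that the smallest offset is below every nonzero distance from $x'$ or $x''$ to the $x$-coordinate of a vertex of $P$.

The planes of a rectangle and of all its predecessors form an arrangement in $\mathbb R^3$ with polynomially many faces. Its *cells* are the closures of its faces, of all dimensions, that lie in $I\times[0,1]^2$. Each face lies in a unique face of the preceding arrangement.

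Let $C$ be a cell meeting $P$, and let $z$ be the lexicographically least point of $C\cap P$. Take distinct test slopes $\mu_0,\mu_1$, ordered so that the numbers $e_l=e(x_I,\mu_l)$ satisfy $e_0\le e_1$. Round $e_0$ and $e_1/|\mu_1-\mu_0|$ up to powers of two, leaving zero unchanged, and call the results $a$ and $\eta$. Put

$$\omega(\mu)=a+\eta|\mu-\mu_0|,\qquad \Pi=\{(0,y,t):|y|\le\eta,\ |t-\mu_0y|\le a\}.$$

Note that $\omega(\mu_l)\le4e_l$. The pair $\mu_0,\mu_1$ is a *certificate* for $C$ if:

**(C1)** $A_z(\mu_l)\le e_l$ for $l=0,1$, and $Z(z)$ meets $J$;

**(C2)** $\omega\le G\max(A_z,q_z)$ on $[-1,1]$;

**(C3)** $z+(C-C)/\delta\subset P+10\Pi$.

These conditions can be tested by linear programming. For (C2), on each side of $\mu_0$ find the interval on which $GA_z<\omega$, and test the concave function $Gq_z-\omega$ at its ends.

If an affine function $\ell=\alpha+\nu x+\mu y-t$ is nonnegative on $P$, then (C3) implies

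$$\max_C\ell-\min_C\ell\le\delta\big(\ell(z)+10\omega(\mu)\big). \tag{3.8}$$

For $z'\in C\cap P$, the minimum of $\ell(z')$ over such functions with given $\mu$ is $A_{z'}(\mu)$. Therefore

$$|A_{z'}-A_z|\le\delta(A_z+10\omega)\qquad(z'\in C\cap P). \tag{3.9}$$

A *node* other than the root is a rectangle together with a cell that has a certificate. After the first stage, we also require that the preceding rectangle and cell form a node, its parent, and that $J$ is at least $1/64$ as long as the parent's interval. Nodes of the first stage are children of the root. Thus the children of a node can be listed in polynomial time. We use the first certificate of each node $u$, and write $z_u$, $x_u$, $A_u$, $\omega_u$, $\mu_0(u)$ and so on.

At the last stage, form the point whose coordinates are rationals of least denominator in the three coordinate ranges of $C_u$. This is the target if it lies in $C_u\cap P$. Otherwise the target is $z_u$.

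**Lemma 3.4.** *For a suitable absolute constant $G$, property* (H0) *holds.*

**Proof.** Let $z^*$ be a vertex of $D$, with first coordinate $x^*$. The pairs $(\nu,\mu)$ of planes supporting $D$ at $z^*$ contain a square of radius $2^{-O(N)}$. Let $\mu^*$ be the second coordinate of its centre. Then $A_{z^*}$ vanishes within $2^{-O(N)}$ of $\mu^*$, and for a slab $I\ni x^*$ of level $k$,

$$(\psi-c_I)(x^*,\mu^*)\ge2^{-k-O(N)}. \tag{3.10}$$

Follow nested rectangles containing $(x^*,\mu^*)$, and in each take the face containing $z^*$. We show that these are nodes. Write $A$, $q$ and $e$ for $A_{z^*}$, $q_{z^*}$ and $e(x^*,\cdot)$.

*The intervals shrink slowly.* By (3.10), Lemma 3.3(iii) and the choice of $h$, every interval $J$ followed is regular. From one stage to the next, $e(\mu^*)$ falls by a factor of at most two. This is immediate within a level, and between levels it follows from (3.10) and the choice of $i_0$.

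The function $q'$ of the next stage is concave, with $q'(\mu^*)\ge0.48\bar e$ and $q'\ge-A$. By Lemma 3.3(ii), $q'\ge-2\bar e$ at $\mu^*\pm\rho/4$. At distance $s\le\rho/40$ from $\mu^*$ we therefore have

$$q'\ge0.48\bar e-10\bar es/\rho\ge8\bar es/\rho\ge A.$$

By Lemma 3.3(i), the next interval has length at least $|J|/64$.

*Choice of test slopes.* For each end $\zeta$ of $Z(z^*)$ we choose a test slope $\hat\zeta\in Z(z^*)$, using Lemma 3.3(iv). If $\zeta=\pm1$, take $\hat\zeta=\zeta$. Otherwise $A(\zeta)=e(\zeta)/2$. Let $J'$ be the interval of the partition that contains $\zeta$ and meets the interior of the zone. Both $\zeta$ and $e(\zeta)$ have $O(N)$ bits, with a constant independent of $h$.

If $e(\zeta)=0$, then $J'$ is irregular by Lemma 3.3(ii), because $e>0$ in the interior of the zone. Hence $|J'|=2^{-h}$, and $\zeta$ is its rational of least denominator. Take $\hat\zeta=\zeta$.

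If $e(\zeta)>0$, then $J'$ is regular by Lemma 3.3(iii). We have $|\zeta-\mu^*|\ge60|J'|$: either $\mu^*$ is at least $K|J'|/2$ from the midpoint of $J'$, or Lemma 3.3(ii) applies to $A(\zeta)=e(\zeta)/2$. Let $\hat\zeta$ be the end of $J'$ on the side of $\mu^*$. Between $\hat\zeta$ and $\zeta$, the function $e$ varies by less than five per cent.

Call the two chosen slopes $\mu_0,\mu_1$, with $e_0\le e_1$, and put $w=|\mu_1-\mu_0|$. Since they lie in the zone, $0.49e_l\le q(\mu_l)\le1.01e_l$. We claim that, for an absolute constant $G_0$,

$$\omega\le G_0(A+e)\quad\text{on }[-1,1]. \tag{3.11}$$

Between $\mu_0$ and $\mu_1$, this follows from the concavity of $q\le e$. At a point $\mu$ lying a distance $s$ beyond $\mu_l$, we have

$$e_l(1+s/w)=O\big(A(\mu)+e(\mu)\big).$$

Up to $\zeta$, this holds because $e$ is nearly constant and $s\le w/59$. Beyond $\zeta$, it follows from $A(\mu)\ge A(\zeta)|\mu-\mu^*|/|\zeta-\mu^*|$. This proves (3.11) beyond $\mu_1$. Beyond $\mu_0$, concavity and $q\ge-A$ give in addition

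$$q(\mu_1)s/w\le A(\mu)+q(\mu_0)(1+s/w),$$

which completes the proof of (3.11).

*The certificate.* Let $C$ be the cell followed, let $z\in C\cap P$ be arbitrary, and let $z'\in z+(C-C)/\delta$. The set (3.7) contains $z^*$. By the choice of planes, the first coordinate of $z'$ lies in $[x',x'']$, and $|q_{z'}(\mu_l)|\le3e_l$. Subtract from $z'$ a point of (3.7) with the same first coordinate. The difference $(0,y,t)$ satisfies $|t-\mu_ly|\le5e_l$ for $l=0,1$, so it lies in $10\Pi$.

This proves (C3) at every point of $C\cap P$. In particular, (3.9) holds with base point $z^*$. Together with (3.11), it gives (C2) for $G=6G_0$. Applied at $\mu_0$, $\mu_1$ and $\mu^*$, it gives (C1).

*The target.* At the last stage, $|I|$, $e_0$ and $e_1$ are $O(2^{-k_0})$. Also $w\ge2^{-O(N)}$, with a constant independent of $k_0$. Thus the cell has diameter at most $2^{-k_0+O(N)}$. By the choice of $k_0$, its target is $z^*$. □

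Next we construct the lists. Fix a facet function $\lambda$ of slope $\mu$. Every nonzero number $\omega_u(\mu)$ has a logarithm of polynomial absolute value. Let $\tau$ be a power of two whose logarithm is also polynomially bounded. If $\lambda(z_u)\le\tau$, let $s_u$ be the largest $s\le1/2$ such that $A_u\le2\tau$ on $[\mu-s,\mu+s]$. Then $s_u\ge\min(\tau,1)/2$.

**Lemma 3.5.** *There are lists $\mathcal L(v)$, computable in polynomial time from $v$ alone, with the following property for nodes $u,v$ other than the root. Suppose that, for some $\lambda$ and $\tau$ as above,*

$$\lambda(z_u),\lambda(z_v)\le\tau,\qquad \omega_u(\mu)\ge200G\tau,$$

*and either $s_v\le s_u$ or $|\mu-\mu_0(v)|\le10^5G^2s_u$. Then $u\in\mathcal L(v)$.*

**Proof.** We describe a search with polynomially many guesses, one of which finds $u$. Each run is stopped after polynomial time, and the list is the union of the outputs.

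Guess $\tau$, and put $s=\min(s_u,s_v)$. By hypothesis, $\mu$ is within $O(s)$ of $\mu_0(v)$ or of an end of $\{A_v\le2\tau\}\cap[-1,1]$. Guess this point, a power of two in $(s/4,s/2]$ and a bounded integer offset. We obtain an interval $[\mu^-,\mu^+]\subset[\mu-s,\mu+s]$ with $\mu$ in its middle third.

By convexity, one of its ends $\mu'$ has $\omega_u(\mu')\ge200G\tau$. Since $A_u(\mu')\le2\tau$, condition (C2) gives, at the stage of $u$,

$$\mu'\in Z(z_u),\qquad e(x_u,\mu')\ge200\tau. \tag{3.12}$$

Let $I$ be the slab of $u$. Given the stage and $I$, condition (C1) and Lemma 3.3(iv) place the interval of $u$ within $h'$ places of $\mu'$. This leaves polynomially many candidates for $u$.

We guess the stage, so it remains to locate $I$. At level $0$ there is only one slab. At other levels it suffices to find a point of $X(I^+)$, since only $O(1)$ slabs are compatible with such a point. If $x_v\in X(I^+)$, we are done. Otherwise guess the direction, say $r=x_u-x_v>0$.

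Write $z_v=(x_v,y_v,t_v)$. We can compute the functions

$$U(\xi)=\sum_\pm\big[\psi(x_v+\xi,\mu^\pm)-(t_v-\mu^\pm y_v)\big],$$

$$V(\xi)=\sum_\pm\psi(x_v+\xi,\mu^\pm)-2\psi\Big(x_v+\xi,\frac{\mu^-+\mu^+}2\Big).$$

For $0\le\xi\le r$, let $z(\xi)$ be the point of the segment from $z_v$ to $z_u$ with first coordinate $x_v+\xi$. There is a number $\kappa^*$, unknown to the search, such that the concave function $B(\xi)=U(\xi)-\kappa^*\xi$ equals $\sum_\pm A_{z(\xi)}(\mu^\pm)$ on $[0,r]$. Thus $B\ge0$ there, and $B(r)\le4\tau$.

Also $A_{z(\xi)}(\mu)\le\lambda(z(\xi))\le\tau$. By convexity, $A_{z(\xi)}$ is at most $\tau+B(\xi)/4$ at the midpoint of $[\mu^-,\mu^+]$. Hence

$$B/2-2\tau\le V\le B\quad\text{on }[0,r]. \tag{3.13}$$

Let $\xi(\kappa)$ be the largest $\xi\ge0$ in the domain with $U(\xi)\ge\kappa\xi$. Guess a power of two $r_0\in(r/2,r]$, and start with $\kappa=U(r_0)/r_0\ge\kappa^*$. Repeatedly decrease $\kappa$ by the largest power of two not exceeding $V(\xi(\kappa))/\xi(\kappa)$.

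While $\Delta=\kappa-\kappa^*$ exceeds $16\tau/r$, we have $r_0\le\xi(\kappa)<r$ and $B(\xi(\kappa))=\Delta\,\xi(\kappa)>8\tau$. By (3.13), the decrease lies between $\Delta/8$ and $\Delta$. So one of polynomially many iterates has $0\le\Delta\le16\tau/r$. Guess it, and put $\kappa'=\kappa-16\tau/r_0$. Then

$$0\le\kappa^*-\kappa'\le32\tau/r,\qquad \xi(\kappa')\ge r.$$

By (3.12), $B(r)$ exceeds the chord of $B$ over $X(I^+)-x_v$ by at least $200\tau$. At the left end of that interval, $B\ge0$. Hence $B\le-196\tau$ at the right end $\xi_+$. Since $\xi_+\le3r$,

$$U(\xi_+)-\kappa'\xi_+\le-196\tau+96\tau<0 .$$

Thus $r\le\xi(\kappa')<\xi_+$, and $x_v+\xi(\kappa')\in X(I^+)$. □

It remains to define the colours. For a node $u$ other than the root, let $R^\pm$ be the largest $s\in[0,8]$ with $A_u(\mu_0\pm s)\le\omega_u(\mu_0\pm s)$. By (C1) and convexity, the inequality holds for all $s\in[0,R^\pm]$.

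If $R^\pm=0$, put $Y^\pm=\mathbb R$. Otherwise take the power of two $g\in(R^\pm/16,R^\pm/8]$, and let $Y^\pm$ be the union of the intervals $[ng,(n+1)g]$ with $n\equiv\lfloor\mu_0/g\rfloor\pmod{100}$. The *type* of $u$ is $(a,\eta,Y^+,Y^-)$. There are polynomially many types. A node $v$ *admits* this type if

$$\eta\le4G\eta_v,\qquad a+\eta\operatorname{dist}(\mu_0(v),Y^\pm)\le4Ga_v\quad\text{for both signs}. \tag{3.14}$$

Read names as integers. Let $p$ be the least prime that divides no difference between the name of $u$ and another name in the lists of $u$ and its ancestors. There are polynomially many differences, each of polynomial length, so $p$ is polynomially bounded. The *colour* of $u$ consists of its depth, its type, $p$, and its name modulo $p$. This is a local colouring in the spirit of Linial [14].

A node admits a colour if it admits its type. The root has its own colour and an empty list, and admits every colour.

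**Lemma 3.6.** *Properties* (H1) *and* (H2) *hold.*

**Proof.** *Property* (H1). The assertion about lists follows from the choice of $p$. Let $o$ be $u$ or an ancestor of $u$, other than the root, and let $\mu_l,e_l$ belong to the certificate of $o$. By (C1) and (3.9), $A_u(\mu_l)\le2e_l$. Since $e$ decreases with the stage, (C2) for $u$ gives

$$\omega_u(\mu_l)\le2Ge_l\qquad(l=0,1).$$

These two inequalities imply (3.14) with $v=o$.

*The set $\mathcal E$.* Fix $\lambda$, of slope $\mu$. Let $\mathcal E$ consist of the root and the nodes $v$ with $\lambda(z_v)<\omega_v(\mu)/(10G)$. For the latter, (C2) gives

$$\mu\in Z(z_v),\qquad e(x_v,\mu)\ge\omega_v(\mu)/G>10\lambda(z_v).$$

By (C1) and Lemma 3.3(iv), there are polynomially many such nodes for each stage and slab.

To count the slabs of positive level, consider the nonnegative convex function $\alpha+\nu x-\psi(x,\mu)$. It is at most $\lambda(z_v)$ at $x_v$, and at least $e(x_v,\mu)$ at one end of $X(I^+)$. On $X(I^+)$ it therefore crosses a power of two strictly between $e(x_v,\mu)/10$ and $e(x_v,\mu)$. Only polynomially many powers can occur, and a convex function crosses each at most twice. Each crossing accounts for $O(1)$ slabs per level. So $\mathcal E$ has polynomial size.

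*Two nodes near one facet.* Let $u,v$ be nodes other than the root, with

$$\Lambda:=\omega_u(\mu)\ge\omega_v(\mu),\qquad \Lambda>0,\qquad \lambda(z_u),\lambda(z_v)\le\Lambda/(10^5G^2). \tag{3.15}$$

We prove two assertions.

(I) If $\omega_v(\mu)\ge\Lambda/(80G)$, then one of $u,v$ is in the list of the other.

(II) If $\omega_v(\mu)<\Lambda/(80G)$ and $v$ admits the type of $u$, then $u\in\mathcal L(v)$.

Let $\tau$ be the largest power of two not exceeding $\Lambda/(16000G^2)$. For (I), apply Lemma 3.5 to the list of the node with the smaller of $s_u,s_v$.

For (II), use the type of $u$, and assume by symmetry that $W=\mu-\mu_0(u)\ge0$. Let $\mu'$ be a point of $Y^+$ nearest to $\mu_0(v)$. By (3.14), both $a+\eta|\mu-\mu'|$ and $\eta|\mu-\mu_0(v)|$ are at most $4G\omega_v(\mu)<\Lambda/20$. Since $\Lambda=a+\eta W$, it follows that $W>0$ and

$$|\mu-\mu'|\le W/19,\qquad |\mu-\mu_0(v)|\le W/19.$$

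We have $R^+\ge W$, because $A_u(\mu)\le\Lambda$. If $R^+\le2W$, then $|\mu'-\mu_0(u)|/g$ lies between $3$ and $17$. This is impossible for two points of $Y^+$.

Hence $R^+>2W$, and $A_u(\mu\pm W)\le2\Lambda$. Since $A_u(\mu)\le\tau$ and $W\le5/4$, convexity gives

$$s_u\ge\tau W/(2\Lambda)\ge W/(10^5G^2).$$

Lemma 3.5 now proves (II).

*Property* (H2). Let $u$ be critical and not the root, and let $\operatorname{lo}(v)<M\operatorname{osc}(u)$. If $v$ is the root, there is nothing to prove. Otherwise (3.8) gives $0<\operatorname{osc}(u)\le20\delta\omega_u(\mu)$, and then

$$\lambda(z_u),\lambda(z_v)\le60M\delta\max\big(\omega_u(\mu),\omega_v(\mu)\big).$$

By the choice of $\delta$, (3.15) holds, possibly with $u$ and $v$ exchanged. Let $\Lambda$ be the maximum just displayed.

If the colours agree, each node admits the other's type by (H1). By (I) or (II), one is in the other's list, so $u=v$ by (H1). This proves (a).

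For (b), if $\omega_v(\mu)\ge\Lambda/(80G)$, then $v\in\mathcal E$. Otherwise $\Lambda=\omega_u(\mu)$, and (II) applies. □

**Proof of Theorem 3.1.** By Lemmas 3.4 and 3.6, the tree constructed above is a hierarchy. Apply Lemma 3.2. □

**Remark 3.7.** The superpolynomial factor comes only from Lemma 2.2. We do not know whether polynomial size suffices, or whether the process can be made unichain.

## Appendix A

We show that Theorem 3.1 fails for four objectives. The example is the small formulation of a cyclic polytope due to Bogomolov et al. [3]. The lower bound adapts the triangle argument for Minkowski indecomposability [19] to gains and biases.

**Theorem A.1.** *For every $k\ge3$ there is a four-objective linear program of encoding length $k^{O(1)}$, with nonempty bounded image, such that the size $s$ of any average reward MDP with the same efficient set satisfies $s(s+1)\ge2^k$. The MDP may have arbitrary real data and any initial distribution.*

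**Proof.** Let $n=2^k$, and let $Q$ be the convex hull of

$$v_t=\big(t,\ t^2,\ t^3,\ -t^4-7n^3(t+t^2+t^3)\big),\qquad t=0,\dots,n-1.$$

We recall the formulation of [3] in order to check its encoding length. Put $w_k=2t-n+1$ and $w_{i-1}=|w_i|-2^{i-1}$. For $0\le j\le n-2$, define $b_i$ by the same recursion from $b_k=2j+2-n$. Then $w_0=0$ and $b_0=\pm1$. Telescoping $(w_i-b_i)^2$ gives

$$(t-j)(t-j-1)=\sum_{i=1}^k(w_i^+b_i^-+w_i^-b_i^+),$$

where the superscripts denote positive and negative parts.

Let $W(t)$ be the vector with entries $w_i^\pm$ and $t(n-1-t)$. By Gale's evenness condition, the slack of each facet of $Q$ is a product of two functions among $(t-j)(t-j-1)$ and $t(n-1-t)$. It is therefore a nonnegative combination of the entries of $W(t)\otimes W(t)$. Hence $Q$ is the projection of the affine hull of the points $(v_t,W(t)\otimes W(t))$, with the second block required to be nonnegative. These points have $O(k^2)$ coordinates of $O(k)$ bits, so the encoding length is $k^{O(1)}$.

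No three points $v_t$ are collinear. For $j\ne l$, the polynomial $-(t-j)^2(t-l)^2$ equals $\lambda\cdot v_t$ plus a constant for some strictly positive vector $\lambda$. So the positive weights for which both $v_j$ and $v_l$ are optimal span the orthogonal complement of $v_j-v_l$. A small perturbation makes $v_j$ the unique optimum.

Consider an MDP with this efficient set. By Theorem 2.1, each $v_j$ is attained by a deterministic policy $\pi_j$. Let $S_j$ be the set of states it reaches from $\beta$, and let $g^j(i)\in\mathbb R^4$ be its gain from $i$. On each of its recurrent classes in $S_j$, with least state $o$, let $h^j$ solve

$$h^j(i)+g^j(i)=r(i,\pi_j(i))+\sum_{i'}p(i'\mid i,\pi_j(i))h^j(i'),\qquad h^j(o)=0. \tag{A.1}$$

Suppose $\pi_j$ is optimal for a weight $\lambda$, and let $(g,u)$ be optimal in (2.1) for the weighted rewards. Complementary slackness makes the first inequality tight along $\pi_j$ on $S_j$, and the second tight on its recurrent classes in $S_j$. Consequently $\lambda\cdot g^j(i)=g_i$ on $S_j$, and $\lambda\cdot h^j(i)=u_i-u_o$ on those classes.

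It follows that for $i\in S_j\cap S_l$,

$$g^j(i)-g^l(i)=\rho(i)(v_j-v_l).$$

The scalar $\rho(i)$ does not depend on the pair $j,l$: add the three equations for any three policies that reach $i$, and use noncollinearity. In the same way, if under both policies $i$ lies in a reached recurrent class with least state $o$, then

$$h^j(i)-h^l(i)=\theta(i,o)(v_j-v_l),$$

with $\theta(i,o)$ independent of the pair.

Give $\pi_j$ the marks $(i,\pi_j(i),o)$ for $i\in S_j$, where $o$ is the least state of the recurrent class of $i$, or a special symbol if $i$ is transient. There are at most $s(s+1)$ marks. If $n>s(s+1)$, some $\pi_j$ shares each of its marks with another policy.

Subtracting the gain equations for shared marks shows that $\rho$ is harmonic for $\pi_j$ on $S_j$. Subtracting the equations (A.1) gives, on each recurrent class,

$$\theta(i,o)+\rho(i)=\sum_{i'}p(i'\mid i,\pi_j(i))\,\theta(i',o).$$

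Averaging with the stationary distribution shows that the constant value of $\rho$ on the class is zero. Thus $\rho=0$ on $S_j$. But $\sum_i\beta_i\big(g^j(i)-g^l(i)\big)=v_j-v_l$ gives $\sum_i\beta_i\rho(i)=1$, a contradiction. □

## Appendix B

We prove Lemma 2.2 by the standard method of [8], [9], [15].

Rewrite the circuit as $O(T)$ layers of NAND gates, each of width $O(T)$, with the input padded by zeros as layer $0$. Index every layer by $\Sigma^k$, where $\Sigma=\{0,\dots,d-1\}$, $d=\lceil\sqrt{\log T}\rceil+1$ and $k=O(\log T/\log\log T)$. Work in the field $\mathbb F_p$ for a prime $p\in[T^4,2T^4]$.

For an input $w$, let $W_l$ be the polynomial of degree below $d$ in each of $k$ variables that takes the values of layer $l$ on $\Sigma^k$. The claims are the assertions $W_0(r)=c$, together with one claim that is always false. Each is a linear condition on $w$, which gives the stated circuit size. By interpolation,

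$$W_l(r)=\sum_{\alpha,\alpha'\in\Sigma^k}E_{l,r}(\alpha,\alpha')\big(1-W_{l-1}(\alpha)W_{l-1}(\alpha')\big),$$

where $E_{l,r}$ is independent of $w$ and has degree below $d$ in each variable.

The process starts with the assertion that the output is $1$. It reduces an assertion about $W_l(r)$ to one about $W_{l-1}$ in three steps.

1. Remove the $2k$ summations one at a time. For the first remaining summation variable, the decision-maker names a polynomial of degree below $2d$ whose sum over $\Sigma$ is the asserted value. That variable receives a uniformly random field element. The value of the named polynomial there becomes the asserted value of the remaining sum.
2. She names values for $W_{l-1}$ at the two resulting points, consistent with the asserted value of the summand.
3. Merge the two points one coordinate at a time. She names two polynomials of degree below $d$ for the restrictions of $W_{l-1}$ along that coordinate, consistent with the asserted values. The coordinate receives a common random value in both points, and the asserted values are updated. At the end the points coincide, and the two values must agree.

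Any inconsistency leads to the claim that is always false. Correct answers preserve truth, which proves (i).

If a current assertion is false, all assertions can become true only when a random field element is a root of a nonzero polynomial of degree below $2d$, determined before that element is drawn. There are $O(Tk)$ draws. So the probability of ending in a true claim is $O(Tkd/p)\le1/T$, which proves (ii).

A state and an action consist of counters and $O(k+d)$ field elements. Hence the size is $T^{O(\log T/\log\log T)}$. □

## References

[1] S. Arya, G.D. da Fonseca and D.M. Mount, On the combinatorial complexity of approximating polytopes, Discrete Comput. Geom. 58 (2017).

[2] P.D. Azar and S. Micali, Rational proofs, Proc. 44th ACM Symposium on Theory of Computing (2012).

[3] Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, Small extended formulations for cyclic polytopes, arXiv:1401.8138 (2014).

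[4] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, Markov decision processes with multiple long-run average objectives, Logical Methods in Computer Science 10 (2014).

[5] C. Derman, Finite State Markovian Decision Processes (Academic Press, New York, 1970).

[6] S. Durinovic, H.M. Lee, M.N. Katehakis and J.A. Filar, Multiobjective Markov decision process with average reward criterion, Large Scale Systems 10 (1986) 215–226.

[7] K. Etessami, M. Kwiatkowska, M.Y. Vardi and M. Yannakakis, Multi-objective model checking of Markov decision processes, Logical Methods in Computer Science 4 (2008).

[8] L. Fortnow and C. Lund, Interactive proof systems and alternating time-space complexity, Theoret. Comput. Sci. 113 (1993) 55–73.

[9] S. Goldwasser, Y.T. Kalai and G.N. Rothblum, Delegating computation: interactive proofs for muggles, J. ACM 62 (2015).

[10] C. Hertrich and M. Stargalla, Tropical circuits with scalar multiplication gates, arXiv:2607.11540 (2026).

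[11] A. Hordijk and L.C.M. Kallenberg, Linear programming and Markov decision chains, Management Sci. 25 (1979) 352–362.

[12] D.E. Knuth and A.C. Yao, The complexity of nonuniform random number generation, in: J.F. Traub (ed.), Algorithms and Complexity (Academic Press, New York, 1976).

[13] P. Kolman, M. Koreček and H.R. Tiwary, Virtual extended formulations from efficient optimization, arXiv:2612.21167 (2026).

[14] N. Linial, Locality in distributed graph algorithms, SIAM J. Comput. 21 (1992) 193–201.

[15] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39 (1992) 859–868.

[16] J. Luo and N. Pappas, Computing the exact Pareto front in average-cost multi-objective Markov decision processes, arXiv:2604.02196 (2026).

[17] C.H. Papadimitriou and J.N. Tsitsiklis, The complexity of Markov decision processes, Math. Oper. Res. 12 (1987) 441–450.

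[18] A. Schrijver, Theory of Linear and Integer Programming (Wiley, Chichester, 1986).

[19] G.C. Shephard, Decomposable convex polyhedra, Mathematika 10 (1963) 89–95.

[20] K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot and S. Junges, Pareto curves for compositionally model checking string diagrams of MDPs, arXiv:2401.08377 (2024).
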